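# Statistical Test for Any Region Read from an Attention Map

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selective inference gives a valid $p$-value for the region obtained by cutting the attention map of a Vision Transformer (ViT) at a threshold fixed in advance. A person who inspects the map, however, may choose a region by a rule that nobody can write down. We ask whether one $p$-value can be valid for every such rule and still detect every fixed contrast as the number of patches grows. For Gaussian noise and bounded pixel intensities, the answer depends on the architecture. It is no for every nonconstant piecewise affine patch score, such as a ReLU network. It is yes for attention rollout in a multi-head ViT of any depth at least two, for almost all weights. For multi-head softmax pooling without layer normalization, it is yes exactly when the intensity range is below an explicit threshold. In all three cases, what decides is whether the contours of the score lie in decision boundaries of Bayes classifiers.

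## 1 Introduction

A Vision Transformer (Dosovitskiy et al., 2021) cuts an image into patches and lets them interact through attention. The attention weights can be aggregated into a heat map (Abnar and Zuidema, 2020), which is often shown to a person as evidence of where something lies. The map is computed from a noisy image, so a region that stands out on it may differ from its surroundings only by noise.

Shiraishi et al. (2024) remove this bias by selective inference (SI; Fithian et al., 2014; Lee et al., 2016). They cut the map at a preset threshold and compare the mean intensities inside and outside, conditionally on the resulting region. Their guarantee belongs to this one rule. It does not cover a physician who moves the threshold, keeps one of several spots, or outlines part of the map by hand.

In this study, we ask whether the map can be tested however it is read. The map shows one number for each patch of $d$ pixels, so $d-1$ directions per patch remain unseen. The question is whether these directions suffice to undo an unknown selection.

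SI for neural networks requires the selection rule to be known (Duy et al., 2022; Miwa et al., 2023; Hashimoto et al., 2026). See Neufeld et al. (2026) for a review of conditional inference. Methods that allow an unknown rule have other costs. Simultaneous inference (Berk et al., 2013), such as the Bonferroni correction over all regions, has a detection limit that does not shrink as the image grows. The same holds for information bounds (Russo and Zou, 2016), because the information in the map grows at least linearly with the number of patches. Data fission (Rasines and Young, 2023; Leiner et al., 2025) feeds the network a perturbed image, so the reader sees a different map. Post hoc multiple testing (Goeman and Solari, 2011) counts false pixelwise hypotheses, which is a different target. We know of no earlier result that decides whether the detection limit can tend to zero.

We make three contributions. The first is a formulation of the problem and a positive answer for the ViT (§2). The second is a general construction of the $p$-value, together with a theorem on the contours of ViT scores that makes it applicable (§3). The third is a negative answer for piecewise affine networks and an exact threshold for softmax pooling (§4). The ViT's lack of piecewise linearity is the main computational obstacle for Shiraishi et al. Here it is what makes a test possible.

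## 2 Statistical Test for Freely Chosen Regions

**Notations.** An image has $N$ patches of $d$ pixels, and $n=Nd$. The patches are independent, with
$$X_i=\mu_i+\epsilon_i,\qquad \epsilon_i\sim\mathcal N(0,I_d),\qquad \mu_i\in B=[0,\Delta]^d .$$
The range $\Delta>0$ is known, and $\mu$ is otherwise arbitrary. We fix $d$, $\Delta$ and the network weights, and let $N\to\infty$. We write $\phi$ for the density of $\mathcal N(0,I_d)$ and $\Phi$ for the univariate normal distribution function.

The network produces scores $S(X)\in\mathbb R^N$, scaled so that the entries are of order one. To model finite precision, we let the reader see
$$\tilde S=S(X)+N^{-\kappa}\epsilon',\qquad \epsilon'\sim\mathcal N(0,I_N)\text{ independent of }X,$$
where $\kappa\ge1/2$ is fixed and may be arbitrarily large. A *reading rule* $\rho$ is any measurable, possibly randomized, map from $\tilde S$ to a set of pixels $\mathcal M\subset[n]$.

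Shiraishi et al. display the scores after bilinear upsampling and min-max normalization. Upsampling is linear, injective and preserves constants, so this display reveals the scores up to a common increasing affine transformation. Our positive results hold for all reading rules. The rules in our negative results need only this display.

**Statistical Inference.** Let $\bar\mu_{\mathcal M}$ be the mean intensity over $\mathcal M$, and let $\mu(j)$ be the intensity of pixel $j$. The contrast of a region is
$$\theta_{\mathcal M}(\mu)=\frac1n\sum_{j\in[n]}\Big(\mathbf 1\{j\in\mathcal M\}-\frac{|\mathcal M|}{n}\Big)\mu(j)=\frac{|\mathcal M||\mathcal M^c|}{n^2}\big(\bar\mu_{\mathcal M}-\bar\mu_{\mathcal M^c}\big).$$
This is the mean difference of Shiraishi et al., weighted by the sizes of the two parts. We test whether the region is brighter than the rest:
$$\mathrm H_0:\theta_{\mathcal M}(\mu)\le0\qquad\text{vs.}\qquad \mathrm H_1:\theta_{\mathcal M}(\mu)>0 .$$
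Our construction controls both tails, so it also tests their two-sided hypothesis.

**Post Hoc $p$-value.** The statistician knows the network, $X$ and $\mathcal M$, but not $\rho$. We call $p=p(X,\mathcal M)$ a *post hoc $p$-value* if
$$\mathbb P_{\mu,\rho}\big(p\le\alpha,\ \theta_{\mathcal M}(\mu)\le0\big)\le\alpha\quad\text{for all }\mu\in B^N,\text{ all }\rho\text{ and all }\alpha\in(0,1).$$
Any $p$-value that is valid for each region conditionally on the whole map has this property. The worst-case type II error at contrast $c$ is
$$\mathrm{Err}_N(\alpha,c)=\sup_{\mu,\rho}\ \mathbb P_{\mu,\rho}\big(p>\alpha,\ \theta_{\mathcal M}(\mu)\ge c\big).$$
The map is *testable* if some sequence of post hoc $p$-values has $\mathrm{Err}_N(\alpha,c)\to0$ for all $\alpha\in(0,1)$ and $c>0$.

**Theorem 1.** *Consider the ViT of Appendix A with at least two blocks, at least two heads, embedding dimension at least four, and $d\ge3$. Suppose that the positional embeddings stay in a bounded set. For all weights outside the zero set of a nonzero polynomial, the attention rollout map is testable for every $\Delta$ and $\kappa$.*

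The conditions on the weights are explicit (Appendix A.3). Theorem 1 follows from Theorem 2 and Lemma 2 below.

## 3 Constructing Post Hoc $p$-values

**Bayes Contours.** Let $g:\mathbb R^d\to\mathbb R$ be a score for one patch. We call a contour $\{g=s\}$ *Bayes* if there is a nonzero finite signed measure $\sigma$ on $B$ with
$$\int\phi(x-m)\,\sigma(dm)=0\quad\text{whenever }g(x)=s .$$
Such a contour lies in the decision boundary of the Bayes classifier between the priors $\sigma_+$ and $\sigma_-$. Once the score is known to equal $s$, the rest of the patch cannot distinguish these priors. The notion is a Laplace-transform relative of the uniqueness pairs of Hedenmalm and Montes-Rodríguez (2011).

**Assumptions on the Map.** A patch's attention score also depends on the other patches. We collect this dependence in a *state* $\omega$.

- **(A1)** There are a compact metric space $\Omega$, a compact cube $\Gamma$ (possibly a point), known positions $\gamma_i\in\Gamma$ and a statistic $\omega(X)\in\Omega$ such that $S_i(X)=g_{\omega(X)}(X_i,\gamma_i)$ for all $i$, with probability tending to one uniformly in $\mu$. The family $(g_\omega)_{\omega\in\Omega}$ does not depend on $N$.
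- **(A2)** For each $r$, the derivatives of $g_\omega(x,\gamma)$ in $(x,\gamma)$ of order at most $r$ are continuous in $(\omega,x,\gamma)$ and bounded by $C_re^{C_r|x|}$.
- **(A3)** For each $(\omega,\gamma)$ and almost every $x$, the function $g_\omega(\cdot,\gamma)$ has nonzero gradient at $x$, and its contour through $x$ is not Bayes.

**Debiasing a Patch.** Under these assumptions, a patch has an estimator that is nearly unbiased even after its score has been seen.

**Lemma 1.** *Assume (A2) and (A3), and let $\delta>0$. There are $K=K(\delta)\ge\Delta$ and measurable maps $\psi_{\omega,\gamma}:\mathbb R^d\to[-K,K]^d$ such that, for all $\omega$, $\gamma$ and $m\in B$, with $Y\sim\mathcal N(m,I_d)$,*
$$\frac1d\,\mathbb E\,\big\|\,\mathbb E[\psi_{\omega,\gamma}(Y)\mid g_\omega(Y,\gamma)]-m\,\big\|_1\le\delta .$$

The proof, in Appendix B.1, is a duality argument of the kind used in optimal recovery (Donoho, 1994).

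**The Procedure.** Put $T=(\Delta+1)\sqrt d+2\sqrt{\log N}$. Let $\Omega_N\subset\Omega$ be a smallest set such that every $g_\omega$ is uniformly within $N^{-\kappa-1}$ of some $g_{\omega'}$, $\omega'\in\Omega_N$, on $[-T,T]^d\times\Gamma$. The unit ball of $C^r([0,1]^q)$ has $\varepsilon$-entropy $O(\varepsilon^{-q/r})$ in the uniform norm (Kolmogorov and Tikhomirov, 1959). After rescaling to the unit cube, our functions have $C^r$ norm at most $N^{o(1)}$ for every $r$. Hence
$$\log|\Omega_N|\le N^{o(1)}.\tag{1}$$
Let $r_N$ be $2N^{-1/2}$ plus the supremum over $\mu$ of the probability that the identity in (A1) fails.

> **Procedure 1 (post hoc $p$-value).** Input: $X$, $\mathcal M$, $\delta$.
> 1. Compute $\omega(X)$ and an element $\hat\omega\in\Omega_N$ that approximates it as above.
> 2. Form the debiased image $\hat\mu_i=\psi_{\hat\omega,\gamma_i}(X_i)$, $i\in[N]$.
> 3. Return $p=\min\big\{1,\ r_N+3|\Omega_N|\exp\big(-N(\theta_{\mathcal M}(\hat\mu)-\delta)_+^2/(8K^2)\big)\big\}$.

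The debiased image does not depend on the region.

**Theorem 2.** *Under (A1)–(A3), for all $N$, $\mu$, $\rho$ and $t>0$,*
$$\mathbb P_{\mu,\rho}\big(|\theta_{\mathcal M}(\hat\mu)-\theta_{\mathcal M}(\mu)|\ge\delta+2t\big)\le r_N+3|\Omega_N|\,e^{-Nt^2/(2K^2)}.\tag{2}$$
*Procedure 1 returns a post hoc $p$-value. If $\delta=\delta_N\to0$ slowly enough, then $\mathrm{Err}_N(\alpha,c)\to0$ for all $\alpha$ and $c>0$.*

The proof is in Appendix B.2.

**Contours of the ViT.** Appendix A verifies (A1) and (A2) for the ViT. The difficulty is (A3), because the state depends on the unknown image and every state must be covered. We prove more than is needed.

**Lemma 2.** *Suppose that the ViT satisfies (W1)–(W3) of Appendix A.3. For every $\omega$ and $\gamma$, the score $g_\omega(\cdot,\gamma)$ is real analytic and nonconstant. For almost every $x$, no nonzero entire function on $\mathbb C^d$ vanishes on its contour through $x$.*

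For $\sigma\ne0$ the function $\int\phi(x-m)\sigma(dm)$ is entire and nonzero, so Lemma 2 gives (A3) for every $\Delta$. The proof is in Appendix B.3. Layer normalization makes the score regular at infinity, which forces any contour inside the zero set of an entire function to be algebraic. The GELU terms in the expansion at infinity then rule out algebraic contours. Continuing a network into the complex domain is an idea that Fefferman (1994) used to identify weights.

## 4 Comparison of Architectures

**Piecewise Affine Scores.** Let $S_i=g(X_i)$, where $g$ is continuous and has finitely many affine pieces. This covers a ReLU network of any size applied to each patch. A reader may ignore entries of a map, so it also covers a convolutional ReLU activation map when the patches are chosen to contain disjoint, identically placed receptive fields.

**Theorem 3.** *If $g$ is not constant, the map is not testable for any $\Delta$, $d$ or $\kappa$. More precisely, for $0<\alpha<\alpha'<1$ there is $c>0$ such that every sequence of post hoc $p$-values has $\liminf_N\mathrm{Err}_N(\alpha,c)\ge1-\alpha'$.*

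For these networks, the constant detection limit of the Bonferroni correction is therefore of optimal order. The theorem also shows that the display noise alone does not explain Theorem 1.

**Softmax Pooling.** Let $H\ge2$, let $w_1,\dots,w_H\in\mathbb R^d$ be linearly independent, and put $w_0=0$. Consider attention with fixed queries and no layer normalization, and define
$$S_i=\frac NH\sum_{h=1}^H\frac{e^{w_h\cdot X_i}}{\sum_{j=1}^Ne^{w_h\cdot X_j}},\qquad \Delta^*=\max_{0\le h,h'\le H}\|w_h-w_{h'}\|_\infty .$$

**Theorem 4.** *This map is testable if and only if $\Delta<\Delta^*$. Even in that case, there is $C$ such that every sequence of post hoc $p$-values satisfies*
$$\liminf_N\ \mathrm{Err}_N\big(\alpha,\ e^{-C\log N/\log\log N}\big)\ge1-\alpha .$$

When $\Delta\ge\Delta^*$, the cube $B$ contains a translate of $\{w_0,\dots,w_H\}$. The score is then a multiple of a likelihood ratio between two mixtures over $B$, so all its contours are Bayes. Theorems 3 and 4 are proved in Appendices B.4–B.6.

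**Discussion.** These results decide whether a consistent test exists. They do not supply a practical one, and we report no experiments. Lemma 1 gives no bound on $K(\delta)$, so Theorem 1 has no rate, and Theorem 4 shows that a testable map need not allow any polynomial rate. Unlike Shiraishi et al., we assume bounded intensities and white noise, and our error probability is not conditional on the region. The lower bounds concern the one-sided hypothesis. They use rules tailored to $\mu$, which may select scattered regions.

## 5 Conclusion

We asked whether an attention map can be tested when the way it is read is unknown. It can for almost every ViT, it cannot for piecewise affine patch scores, and softmax pooling passes from one case to the other at an explicit intensity range. The optimal rate for the ViT and an efficient construction of the debiased image remain open.

## Appendix A Details of the Vision Transformer Model

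### A.1 Structure

We use the standard pre-normalization ViT with $L$ blocks, embedding dimension $D+1$, and $H$ heads of dimension $(D+1)/H$. The MLPs have width $4(D+1)$ and activation $\mathrm{GELU}(z)=z\Phi(z)$. Linear layers have biases, and layer normalization has a fixed positive constant in its denominator.

Layer normalization sees only the centered token, so we regard tokens as vectors in $\mathbb R^D$. After rescaling the tokens and absorbing gains and biases into the next affine map, it becomes $\mathrm{LN}(t)=t/\sqrt{1+t\cdot t}$. The dot always denotes the bilinear product, also for complex vectors.

Patch $i$ starts at $t^0=EX_i+\gamma_i$, where $E$ is the patch embedding and $\gamma_i$ the positional embedding. The class token has index $0$. Every token follows the recursion
$$u^k=\mathrm{LN}(t^{k-1}),\qquad t^k=t^{k-1}+f_k(u^k).\tag{3}$$
Let $\varrho_l$ be the empirical distribution of $u_0^{2l-1},\dots,u_N^{2l-1}$. As in the mean-field description of attention (e.g., Sander et al., 2022),
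$$f_{2l-1}(u)=\sum_h\frac{\int e^{q_{lh}(u)\cdot y}\,v_{lh}(y)\,\varrho_l(dy)}{Z_{lh}(u)},\qquad Z_{lh}(u)=\int e^{q_{lh}(u)\cdot y}\varrho_l(dy),$$
$$f_{2l}(u)=b_l+\sum_{j\in J_l}z_j\Phi(z_j)\,o_j,\qquad z_j=a_j\cdot u+a_j^0 .$$
Here $q_{lh}$ and $v_{lh}$ are affine, and the disjoint sets $J_l$ index the neurons of the blocks.

### A.2 The Attention Map

The head-averaged attention from token $j$ to token $i$ in block $l$ is
$$\hat A_l(j,i)=\frac1{H(N+1)}\sum_h\frac{\exp\big(q_{lh}(u_j^{2l-1})\cdot u_i^{2l-1}\big)}{Z_{lh}(u_j^{2l-1})}.$$
The rollout score $S_i$ is $N+1$ times entry $(0,i)$ of $(I+\hat A_L)\cdots(I+\hat A_1)$. Let $R^L$ be the unit row vector of the class token, and let $R^{l-1}=R^l(I+\hat A_l)$. Then $R^l$ is nonnegative with sum $2^{L-l}$, and $R^0_i=\sum_l\sum_jR^l_j\hat A_l(j,i)$ for $i\ge1$. Therefore
$$S_i=\sum_{l=1}^L\Lambda_l(u_i^{2l-1}),\qquad \Lambda_l(u)=\int e^{\xi\cdot u}\lambda_l(d\xi),\tag{4}$$
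where $\lambda_l$ is a positive measure of mass at most $C$ on the ball of radius $C$. The constant $C$ depends only on the weights. The last term involves only the class token:
$$\Lambda_L(u)=\sum_hc_he^{\xi_h\cdot u},\qquad \xi_h=q_{Lh}(u_*),\quad |u_*|\le1,\quad c_h\in[1/C,C].$$

Let $\Omega$ consist of all tuples $\omega=((\varrho_l,\lambda_l)_{l<L},c,u_*)$ that satisfy these bounds, with $\varrho_l$ any probability measure on the closed unit ball. It is compact and metrizable in the weak topology. Define $g_\omega(x,\gamma)$ by running (3) and (4) from $t^0=Ex+\gamma$ with $\omega$ held fixed. Then (A1) holds with probability one.

The map $\mathrm{LN}$ has bounded derivatives of every order and takes values in the unit ball. On that ball, each derivative of $f_k$ and $\Lambda_l$ is continuous jointly with $\omega$, hence bounded. This gives (A2).

### A.3 Conditions on the Weights

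- **(W1)** The rank of $E$ is at least three. The vectors $E^\top a_j$ and $E^\top(a_j\pm a_{j'})$, over all neurons $j$ and all pairs $j<j'$, are pairwise linearly independent.
- **(W2)** The vectors $o_j$, $j\in J_{L-1}$, span $\mathbb R^D$ after any two are removed.
- **(W3)** If $\sum_hc_hq_{Lh}(u)=0$ for some $u\in\mathbb R^D$ and positive $c_h$, then $E^\top q_{L1}(u)\neq0$.

Conditions (W1) and (W2) hold outside a proper algebraic set. For (W3), write $q_{Lh}(u)=K_h^\top(Q_hu+\beta_h)$, and stack the blocks into $K,Q\in\mathbb R^{(D+1)\times D}$ and $\beta\in\mathbb R^{D+1}$. Generically, $\beta$ is not in the range of $Q$ and all maximal minors of $K$ are nonzero. The kernel of $K^\top$ is then spanned by the vector $y=(y_h)$ of signed minors. Since $H\ge2$, the rows of $K_1$ are independent, so $K_1^\top y_1\ne0$, and generically $E^\top K_1^\top y_1\ne0$. If $\sum_hc_hq_{Lh}(u)=0$, then $(c_h(Q_hu+\beta_h))_h$ is a nonzero multiple of $y$, and (W3) follows.

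The weights used here are a surjective polynomial function of the original ones. So all three conditions hold outside the zero set of a nonzero polynomial in the original weights.

## Appendix B Proofs

### B.1 Proof of Lemma 1

Fix $g=g_\omega(\cdot,\gamma)$. For $Y\sim\mathcal N(0,I_d)$, let $Q$ be the law of $g(Y)$ and $Q_s$ the law of $Y$ given $g(Y)=s$. Put $\ell_m=\phi(\cdot-m)/\phi$ and $\ell^*=\sup_{m\in B}\ell_m\le e^{C|x|}$. By Sard's theorem, the coarea formula and (A3), the following hold for $Q$-almost every $s$: the support of $Q_s$ is the whole contour, the contour is not Bayes, and $\ell^*\in L^1(Q_s)$.

For such $s$, the functions $m\mapsto\int\chi\ell_m\,dQ_s$, with $\chi\in C_c(\mathbb R^d)$, are dense in $C(B)$. Otherwise, by the Hahn–Banach theorem, a nonzero signed measure $\sigma$ on $B$ would annihilate them all. The continuous function $\int\ell_m(x)\sigma(dm)$ would then vanish $Q_s$-almost everywhere, hence on the contour, and the contour would be Bayes.

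For a bounded $\psi$, coordinate $k$ contributes to the expected $\ell_1$ bias the amount
$$\int\Big|\int(\psi_k-m_k)\ell_m\,dQ_s\Big|\,Q(ds)=\big\|g_\#[(\psi_k-m_k)\phi(\cdot-m)]\big\|,\tag{5}$$
where $g_\#f$ is the image of $f\,dx$ under $g$, and $\|\cdot\|$ is the variation norm. Take a uniformly dense sequence $(\chi_j)$ in $C_c(\mathbb R^d)$. Let $j(s)$ be the first index with $\sup_m|\int(\chi_j-m_k)\ell_m\,dQ_s|\le\delta/4$. It is measurable and almost surely finite. Define $\psi_k(x)=\chi_{j(g(x))}(x)$ if $j(g(x))\le J$, and $\psi_k(x)=0$ otherwise. Then (5) is at most
$$\delta/4+\Delta\,\mathbb E\big[\ell^*(Y)\mathbf 1\{j(g(Y))>J\}\big],$$
which is at most $\delta/2$ for large $J$.

It remains to make the bound on $\psi$ uniform. If $g_n\to g$ locally in $C^1$, then $\|(g_n)_\#f-g_\#f\|\to0$ for every $f\in L^1$ (see Alexandrova et al., 1999). Indeed, this follows by a change of variables when $f$ is continuous and supported in a box on which one partial derivative of $g$ does not vanish. Finite sums of such $f$ are dense in $L^1$, and taking images is a contraction. By the same contraction property, the convergence is uniform on the compact set $\{(\psi_k-m_k)\phi(\cdot-m):m\in B\}\subset L^1$.

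By (5) and (A2), the same $\psi$ therefore has bias at most $\delta$ on a neighborhood of $(\omega,\gamma)$. Finitely many such neighborhoods cover $\Omega\times\Gamma$. ∎

### B.2 Proof of Theorem 2

For $\omega\in\Omega_N$, put $\tilde S^\omega_i=g_\omega(X_i,\gamma_i)+N^{-\kappa}\epsilon'_i$. Gaussian concentration gives $\max_i|X_i|\le T$ with probability at least $1-1/N$. Suppose that this and the identity in (A1) hold. Given $X$, the laws of $\tilde S$ and $\tilde S^{\hat\omega}$ are then within $N^{-1/2}$ in total variation. At a cost of $r_N$, we may thus assume that the reader sees $\tilde S^{\hat\omega}$. By a union bound, it suffices to prove the bound $3e^{-Nt^2/(2K^2)}$ when $\hat\omega$ is replaced by a fixed $\omega$, in both the display and the estimator.

Let $\mathcal F$ be generated by the scores $g_\omega(X_i,\gamma_i)$ and by $\mathcal M$. Given the scores, $\mathcal M$ is independent of $X$. Hence, given $\mathcal F$, the patches are independent, and each has its conditional law given its own score. Put $e_i=\mathbb E[\hat\mu_i\mid\mathcal F]$. For some $\mathcal F$-measurable $\eta_i\in[-1,1]^d$,
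$$|\theta_{\mathcal M}(\hat\mu)-\theta_{\mathcal M}(\mu)|\le\Big|\frac1N\sum_i\frac{\eta_i\cdot(\hat\mu_i-e_i)}d\Big|+\frac1N\sum_i\frac{\|e_i-\mu_i\|_1}{d}.$$
By Hoeffding's inequality given $\mathcal F$, the first term is at least $t$ with probability at most $2e^{-Nt^2/(2K^2)}$. The second term averages independent variables in $[0,2K]$ with means at most $\delta$. It is at least $\delta+t$ with probability at most $e^{-Nt^2/(2K^2)}$. This proves (2).

If $\alpha\le r_N$, the event $p\le\alpha$ is empty. Otherwise it equals $\{\theta_{\mathcal M}(\hat\mu)\ge\delta+2t_\alpha\}$, where $t_\alpha$ makes the right side of (2) equal to $\alpha$. This gives validity.

By (1), we can let $\delta_N\to0$ so slowly that $K(\delta_N)^2(1+\log|\Omega_N|)/N\to0$. Then $t_\alpha\to0$, and (2) with $t=c/4$ gives $\mathrm{Err}_N(\alpha,c)\to0$. ∎

### B.3 Proof of Lemma 2

Write $g=g_\omega(\cdot,\gamma)$. It is real analytic because all radicands and all $Z_{lh}$ are positive at real arguments. A point is *regular* if the gradient is nonzero there. A contour is *algebraic at* a regular point if a nonzero polynomial vanishes on it near that point.

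We use two known facts.

- An analytic hypersurface of $\mathbb C^d$ contained in $\{|x_1|\le C(1+|x'|)\}$, for some linear coordinates $(x_1,x')$, is algebraic (Rudin, 1968).
- Nash functions, meaning real analytic functions that satisfy a nontrivial polynomial equation, are closed under differentiation and composition (Bochnak et al., 1998, §2.9 and §8.1).

**Step 1: From entire to algebraic.** Choose a real $v$ with $|Ev|=1$. Let $\Sigma$ be the finite set of all values $\sum_l\Lambda_l(\pm Ev)$, with the signs chosen independently. Let $x_0$ be regular with $s=g(x_0)\notin\Sigma$, and suppose that a nonzero entire function vanishes on the contour through $x_0$. We show that the contour is algebraic at $x_0$.

The entire function also vanishes on the complexified contour near $x_0$. So this germ lies in an irreducible component $\mathcal V$ of its zero set. We claim that on a dense subset of $\mathcal V$, the recursion (3)–(4) can be carried out with some choice of square roots and gives the value $s$.

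Start with the connected manifold of smooth points of $\mathcal V$, with a base point in the germ. For each sublayer in turn, do the following.

1. Remove the zeros of the radicand.
2. Pass to the component of the square-root cover that contains the principal root over the base point.
3. In an attention sublayer, remove the zeros of the $Z_{lh}$.

Each removed set is a proper analytic subset, because it misses the base point. The manifold therefore stays connected, and its image stays dense in $\mathcal V$. At the end, the output is holomorphic on this manifold and equals $s$ near the base point. It thus equals $s$ everywhere, which proves the claim.

Now put $x=v'/\tau$ and $\bar t^k=\tau t^k$. The recursion becomes
$$\bar t^0=Ev'+\tau\gamma,\qquad u^k=\pm\frac{\bar t^{k-1}}{\sqrt{\tau^2+\bar t^{k-1}\cdot\bar t^{k-1}}},\qquad \bar t^k=\bar t^{k-1}+\tau f_k(u^k).\tag{6}$$
For each choice of signs, the output is holomorphic near $(v',\tau)=(v,0)$, and its value at that point lies in $\Sigma$. So for some $\varepsilon>0$, no choice of roots gives $s$ on the open set $\{v'/\tau:|v'-v|<\varepsilon,\ 0<|\tau|<\varepsilon\}$. By the claim, $\mathcal V$ misses this set. In coordinates $x=x_1v+x'$, this says that $|x_1|\le(1+|x'|)/\varepsilon$ on $\mathcal V$. By Rudin's theorem, $\mathcal V$ is algebraic.

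**Step 2: Algebraic contours spread.** Let $G$ be real analytic on a Euclidean space. Near a regular point, the fields $\partial_aG\,\partial_b-\partial_bG\,\partial_a$ span the tangent spaces of the contours. A polynomial vanishes on the contour near that point exactly when it and all its iterated derivatives along these fields vanish at the point.

For polynomials of degree at most $r\ge1$, this is a linear system in the coefficients. It has a nonzero solution exactly when all its maximal minors vanish. These minors are fixed polynomials in the point and the derivatives of $G$. Call $G$ *$r$-algebraic* if they vanish identically. Constant functions have this property, and it passes to limits in $C^\infty_{\rm loc}$. By analyticity, if the contours are algebraic at a non-null set of regular points, then $G$ is $r$-algebraic for some $r$.

Suppose that the lemma fails. Then either $g$ is constant or, by Step 1, its contours are algebraic at a non-null set of regular points. In both cases $g$ is $r$-algebraic for some $r$. We derive a contradiction.

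By (W1), we can choose a three-dimensional subspace $W$ of the range of $E$ on which the projections of the vectors $a_j$ and $a_j\pm a_{j'}$ are pairwise independent. We also require $\xi_1\not\perp W$ if $E^\top\xi_1\neq0$. Let $U$ be a subspace that $E$ maps bijectively onto $W$.

The contours of $g|_U$ are algebraic at its regular points. To see this, descend from $\mathbb R^d$ to $U$ one hyperplane at a time. The contour is transversal to each hyperplane. We may therefore divide the polynomial by the highest power of the hyperplane's linear form that divides it, and then restrict.

**Step 3: Expansion at infinity.** Let $u(y)$, $y\in\mathbb R^2$, be the inverse stereographic projection onto the unit sphere of $W$. Let $G(y,\tau)$ be the output of (6) with $Ev'=u(y)$ and all signs positive. It is real analytic on $\mathbb R^3$. For $\tau>0$ it is $g|_U$ in rational coordinates, so by Step 2 it is $r$-algebraic for some $r$.

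Put $\Pi_u=I-uu^\top$. Expanding (6) gives $G=G_0+\tau G_1+O(\tau^2)$, where
$$G_0=\sum_l\Lambda_l(u),\qquad G_1=\sum_l\nabla\Lambda_l(u)\cdot\Pi_u\Big(\gamma+\sum_{k\le2l-2}f_k(u)\Big).\tag{7}$$

We claim that $V(u)=\Pi_u\nabla\Lambda_L(u)$ is not identically zero on the sphere. Suppose that it is, so that $\Lambda_L$ is constant there. On any great circle, write $\xi_h\cdot u=r_h\cos(\vartheta-\vartheta_h)$ with $r_h\ge0$. For $j\geq1$, the $j$th cosine coefficient of $\Lambda_L$ is
$$2\sum_hc_hI_j(r_h)\cos j\vartheta_h,$$
where the modified Bessel function $I_j$ vanishes at $0$ and is positive on $(0,\infty)$. By Dirichlet's approximation theorem, some $j\ge1$ makes all the cosines positive. Hence all $r_h$ vanish, and every $\xi_h$ is orthogonal to $W$. It follows that $0=V=\sum_hc_h\xi_h$. This contradicts (W3) and the choice of $W$.

**Step 4: An identity along an algebraic arc.** We find a nonconstant Nash arc $u$ in the sphere, on which $V\ne0$ and
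$$G_1=R_0+\sum_l\nabla\Lambda_l(u)\cdot R_1,\tag{8}$$
where the scalar $R_0$ and the vector $R_1$ are Nash functions of the arc parameter.

Suppose first that $G_0$ is not constant. After relabeling coordinates, choose $y^0$ with $\partial_1G_0\ne0$ and $V\ne0$. Near $(y^0,0)$, the contour of $G$ is a graph $y_1=Y(y_2,\tau)$, and $Y$ is Nash. Differentiating in $\tau$ gives $G_1=-\partial_\tau Y\,\partial_1G_0$ along the arc $y_1=Y(y_2,0)$. This is (8) with $R_0=0$ and $R_1=-\partial_\tau Y\,\partial_1u$.

Suppose next that $G_0$ is constant. The functions $(G(y,\varepsilon\tau)-G_0)/\varepsilon$ are $r$-algebraic, and so is their limit $\tau G_1(y)$ as $\varepsilon\to0$. Either $G_1\equiv0$, or the contour $\tau=1/G_1(y)$ is algebraic wherever $G_1\ne0$. In both cases $G_1$ is Nash near a point where $V\ne0$. A short segment through that point gives (8) with $R_1=0$.

Substitute (7) into (8), and multiply by $Z=\prod_{l<L,h}Z_{lh}(u)$. We obtain
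$$\sum_jC_j\Phi(z_j)=C_0,\qquad\text{where }C_j=Z\,z_j\,V(u)\cdot o_j\ \text{ for }j\in J_{L-1}.\tag{9}$$
The sum runs over the neurons of the first $L-1$ blocks. Every coefficient, including $C_0$, is a polynomial in Nash functions of the parameter and in entire functions of $u$ of exponential type.

The Nash functions involved are meromorphic on one compact connected Riemann surface, and (9) continues to the complement of their poles. Since $u$ is nonconstant, it has a pole. In a local coordinate $1/\zeta$ there,
$$u=u_\infty\zeta^\nu+O(\zeta^{\nu-1}),\qquad \nu\ge1,\quad u_\infty\ne0 .$$
From $u\cdot u=1$ we get $u_\infty\cdot u_\infty=0$. So the real and imaginary parts of $u_\infty$ are independent, and the real vectors of $W$ orthogonal to $u_\infty$ form a line. At most one of the projected vectors $a_j$, $a_j\pm a_{j'}$ lies on this line.

Put $\alpha_j=(a_j\cdot u_\infty)^2$. Call $j$ *isolated* if $\alpha_j$ is nonzero and differs from every other $\alpha_{j'}$. We have shown that all but at most two neurons are isolated.

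**Step 5: The GELU terms cannot cancel.** We show that $C_j=0$ for each isolated $j$, following Ostrowski's (1946) argument for independence of integrals. Consider the functions that are holomorphic for large $|\zeta|$ and are $O(\exp(C|\zeta|^{2\nu-1}))$ for some $C$. Let $\mathcal K$ be their field of quotients. It is closed under differentiation and contains the coefficients of (9). It also has the following property.

$(*)$ No element of $\mathcal K$ has modulus at least $\exp(c|\zeta|^{2\nu})$, with $c>0$, for all large $\zeta$ in an open sector.

Otherwise, for the denominator $F$ of that element, the mean of $\log|F|$ on $|\zeta|=R$ would be at most $-c'R^{2\nu}$ for large $R$. This is impossible, because the mean is convex in $\log R$.

Each space $\mathcal E_\alpha=\mathcal K\,e^{-\alpha\zeta^{2\nu}/2}$ is closed under differentiation, and $\Phi(z_j)'\in\mathcal E_{\alpha_j}$. The sum $\mathcal E$ of these spaces is direct. Indeed, take a shortest vanishing sum of nonzero terms from distinct spaces, divide by one term, and differentiate. Minimality forces each ratio to be constant. Then $e^{\beta\zeta^{2\nu}}\in\mathcal K$ for some $\beta\ne0$, contrary to $(*)$.

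Suppose that $j_0$ is isolated and $C_{j_0}\ne0$. Among all relations $\sum_jF_j\Phi(z_j)\in\mathcal E$ with $F_j\in\mathcal K$ and $F_{j_0}=1$, take one with the fewest nonzero coefficients. Differentiating gives the relation $\sum_jF_j'\Phi(z_j)\in\mathcal E$, which omits $j_0$. If some $F_j'\ne0$, subtracting a multiple of this relation would shorten the first. So all $F_j$ are constant.

Differentiate the first relation again and compare components in $\mathcal E_{\alpha_{j_0}}$. This shows that $\Phi(z_{j_0})'$ is the derivative of an element of $\mathcal E_{\alpha_{j_0}}$. For some constant $c_0$, therefore,
$$\big(\Phi(z_{j_0})-c_0\big)\,e^{\alpha_{j_0}\zeta^{2\nu}/2}\in\mathcal K .$$
There are two sectors in which $z_{j_0}\to\infty$ with argument within $\pi/8$ of $0$ and of $\pi$, respectively. In them $\Phi(z_{j_0})$ tends to $1$ and to $0$, and the exponential factor has modulus at least $\exp(c|\zeta|^{2\nu})$. One of the two limits differs from $c_0$, contrary to $(*)$.

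Thus $C_j=0$ for all isolated $j$. On the real arc $Z>0$, and $z_j$ is nonconstant for isolated $j$. So $V\cdot o_j=0$ on the arc for all but at most two $j\in J_{L-1}$. By (W2), $V=0$ on the arc, which contradicts Step 4. ∎

### B.4 A General Lower Bound

**Lemma 3.** *Let the $\mu_i$ be independent with law $\pi$ on $B$. Let $g$ be a function on $\mathbb R^d$, let $v\in\{0,1\}^d$, and let $f(m,s)$ be bounded by one in absolute value and 1-Lipschitz in $s$. All four may depend on $N$. Assume:*

1. *$\sum_i(S_i-g(X_i))^2=O_P(1)$, and $g(X_1)$ has bounded fourth moment and variance bounded away from zero;*
2. *$\mathbb E\big[\big(\mathbb E[f(\mu_1,g(X_1))\mid X_1]\big)^2\big]=O(1/N)$;*
3. *$\beta_N=\mathbb E[(v\cdot\mu_1)f(\mu_1,g(X_1))]$ satisfies $\sqrt N|\beta_N|\to\infty$.*

*Then for $0<\alpha<\alpha'<1$ there is $c>0$ such that every sequence of post hoc $p$-values has $\liminf_N\mathrm{Err}_N(\alpha,c|\beta_N|)\ge1-\alpha'$.*

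*Proof.* Changing the sign of $f$ if necessary, assume $\beta_N>0$. Let $\hat s$ be the increasing affine image of $\tilde S$ whose empirical mean and variance equal the mean and variance of $g(X_1)$. It can be computed from the normalized display. By assumption 1 and $\kappa\ge1/2$, the affine coefficients are within $O_P(N^{-1/2})$ of those of the identity. Hence $\sum_i(\hat s_i-g(X_i))^2=O_P(1)$.

Fix $t\in(0,1/4]$. For each $\mu$, define two reading rules $\rho_\pm$. The pixels of patch $i$ marked by $v$ are included together with probability $\frac12\pm tf(\mu_i,\hat s_i)$. Its other pixels are included together with probability $\frac12$. All these choices are independent. Let $\mathbb P_\pm$ be the resulting laws, averaged over $\mu$.

Given $(X,\epsilon')$, the $\mu_i$ are independent. The choices are then independent too, and the marked pixels are included with probabilities $\frac12\pm te_i$, where $e_i=\int f(m,\hat s_i)\,\pi(dm\mid X_i)$. Assumption 2 and the Lipschitz property give $\|e\|_2=O_P(1)$. By Pinsker's inequality, the two laws of $(X,\mathcal M)$ are within $\mathbb E\min(1,4t\|e\|_2)$ in total variation. Choose $t$ so that the upper limit of this quantity is at most $\alpha'-\alpha$.

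Assumption 2 also gives $\mathbb Ef(\mu_1,g(X_1))=O(N^{-1/2})$. Replacing $\hat s_i$ by $g(X_i)$ changes averages over $i$ by $O_P(N^{-1/2})$. Chebyshev's inequality thus gives
$$|\mathcal M|/n=\tfrac12+O_P(N^{-1/2}),\qquad\theta_{\mathcal M}(\mu)=\pm t\beta_N/d+O_P(N^{-1/2}).$$
So $\mathrm H_0$ holds with $\mathbb P_-$-probability tending to one, and validity gives $\mathbb P_-(p\le\alpha)\le\alpha+o(1)$. Therefore
$$\mathbb P_+\big(p>\alpha,\ \theta_{\mathcal M}(\mu)\ge t\beta_N/(2d)\big)\ge1-\alpha'-o(1).$$
The supremum over $(\mu,\rho)$ is at least this average. ∎

### B.5 Proof of Theorem 3

We adapt the differential-operator construction of Wijsman (1958), with the roles of parameter and observation exchanged. Let $g_1,\dots,g_J$ be the distinct affine pieces. Since $g$ is nonconstant, we may assume that $g=g_1$ on a nonempty open set $O$, and that $\partial_vg_1\ne0$ for some $v\in\{0,1\}^d$. Put
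$$P(x,s)=\prod_j(g_j(x)-s),\qquad R=P\,\partial_vP .$$
Then $P(x,g(x))=0$ everywhere. On $O$ we have $(\partial_vP)(x,g(x))=\partial_vg_1\prod_{j>1}(g_j-g_1)$, which is nonzero almost everywhere.

Let $\chi$ be a smooth probability density supported in the interior of $B$, and put $\hat\chi(x)=\int e^{m\cdot x}\chi(m)dm>0$. Let $\eta\ge0$ be smooth, compactly supported and positive somewhere on $g(O)$. Take $\pi$ uniform on $B$ and
$$f(m,s)=c_1\,\eta(s)\,e^{|m|^2/2}\,R(-\partial_m,s)\chi(m),$$
with $c_1>0$ small enough for the bounds in Lemma 3. Integration by parts gives
$$\int f(m,s)\phi(x-m)\,dm=c_1\eta(s)\phi(x)\,R(x,s)\hat\chi(x),$$
$$\int(v\cdot m)f(m,s)\phi(x-m)\,dm=c_1\eta(s)\phi(x)\,\partial_v\big(R(x,s)\hat\chi(x)\big).$$
At $s=g(x)$, the first expression vanishes, so assumption 2 holds. The second equals $c_1\eta(g)\,\phi\,(\partial_vP)^2\hat\chi$, so $\beta_N$ is a positive constant. Assumption 1 holds because $S_i=g(X_i)$ and $g$ is nonconstant with at most linear growth. Lemma 3 completes the proof. ∎

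### B.6 Proof of Theorem 4

Write $g_c(x)=\sum_hc_he^{w_h\cdot x}$. Then $S_i=g_{\hat c}(X_i)$, where $\hat c_h=N/(H\sum_je^{w_h\cdot X_j})$. By Chebyshev's inequality, $\hat c$ lies in a fixed compact set $\Omega\subset(0,\infty)^H$ with probability $1-O(1/N)$, uniformly in $\mu$. So (A1) and (A2) hold. By linear independence, $\nabla g_c$ vanishes nowhere on $\mathbb C^d$, and $g_c(\mathbb R^d)=(0,\infty)$.

**Testability below the threshold.** By Theorem 2, it suffices to show that a Bayes contour $\{g_c=s\}$, $s>0$, forces $\Delta\ge\Delta^*$. Let $\sigma$ be the corresponding measure. The nonzero entire function $\Psi(x)=\int e^{m\cdot x-|m|^2/2}\sigma(dm)$ vanishes on the contour.

In affine coordinates, the complex hypersurface $\mathcal V=\{g_c=s\}$ is $\{\sum_he^{y_h}=1\}\times\mathbb C^{d-H}$. Its first factor covers the connected set $\{z\in(\mathbb C\setminus\{0\})^H:\sum_hz_h=1\}$, with deck group $2\pi i\mathbb Z^H$. Since $H\ge2$, there is a small loop in this set that winds around $z_h=0$ alone. Its lift adds $2\pi i$ to $y_h$ only. Hence $\mathcal V$ is connected. It follows that $\Psi$ vanishes on $\mathcal V$ and that $\Psi/(g_c-s)$ is entire.

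Let $v$ be a coordinate vector along which the maximum defining $\Delta^*$ is attained. For almost every real $x$ we have $\Psi(x)\ne0$, and $\zeta\mapsto g_c(x+\zeta v)-s$ is an exponential sum with nonzero constant term. Its other coefficients are positive, so its extreme frequencies differ by $\Delta^*$. An exponential sum with real frequencies of span $\Delta^*$ has $(\Delta^*/\pi+o(1))R$ zeros in $|\zeta|\le R$, counted with multiplicity (Langer, 1931).

All these are zeros of $\Psi(x+\zeta v)$, whose modulus is at most $Ce^{\Delta(\operatorname{Re}\zeta)_+}$. Jensen's formula gives $(\Delta^*/\pi+o(1))R\le\Delta R/\pi+O(1)$. Thus $\Delta\ge\Delta^*$.

**Lower bounds.** Let $\lambda=\min(1,\Delta/\Delta^*)$. There is $m_0$ with $m_0+tw_h\in B$ for all $h$ and all $t\in[0,\lambda]$. Take $k=1$ if $\lambda=1$, and $k=\lceil2\log N/\log\log N\rceil$ otherwise.

Interpolate $t\mapsto e^{ty}$ by a polynomial at the nodes $t_j=j\lambda/k$, $0\le j\le k$, and evaluate at $t=1$. This gives $e_k(y)=\sum_ja_je^{t_jy}$, where the Lagrange weights satisfy
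$$\sum_j|a_j|\le\sum_j\frac{(k/\lambda)^k}{j!\,(k-j)!}\le(2e/\lambda)^k .$$
If $\lambda=1$, then $e_k(y)=e^y$. In general, the remainder formula for $e^{ty}$ and $te^{ty}$ gives
$$\max\big(|e_k(y)-e^y|,\ |e_k'(y)-e^y|\big)\le(1+|y|)\,|y|^ke^{|y|}/k!\,.\tag{10}$$

Let the prior $\pi$ be uniform on the $Hk+1$ points $m_0+t_jw_h$. Put $c_h=1/(H\,\mathbb Ee^{w_h\cdot X_1})$, $g=g_c$ and $\tilde g(x)=\sum_hc_he_k(w_h\cdot x)$. The vector $c$ stays in a compact subset of $(0,\infty)^H$, and $\hat c-c=O_P(N^{-1/2})$. So assumption 1 of Lemma 3 holds.

Define
$$\sigma_s(dm)=e^{(|m|^2-|m_0|^2)/2}\Big(\sum_{h,j}c_ha_j\,\delta_{m_0+t_jw_h}-s\,\delta_{m_0}\Big)(dm).$$
Direct calculation gives
$$\int\phi(x-m)\,\sigma_s(dm)=\phi(x-m_0)\big(\tilde g(x)-s\big),$$
$$\int(m-m_0)\phi(x-m)\,\sigma_s(dm)=\phi(x-m_0)\nabla\tilde g(x).$$
Fix a smooth nonzero $\eta$ with values in $[0,1]$ and compact support in $(0,\infty)$. Put $f(m,s)=A^{-k}\eta(s)\,(d\sigma_s/d\pi)(m)$, with a constant $A\ge1$ large enough for the bounds in Lemma 3.

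Let $Y\sim\mathcal N(m_0,I_d)$. The density of $X_1$ is at least $\phi(\cdot-m_0)/(Hk+1)$, so the left side of assumption 2 is at most
$$(Hk+1)\,\mathbb E\big[(\tilde g(Y)-g(Y))^2\big].$$
This is zero if $\lambda=1$. Otherwise, by (10) and Gaussian moment bounds, it is at most $C^kk^{-k}=N^{-2+o(1)}$. So assumption 2 holds.

Finally, the two identities and (10) give
$$A^k\beta_N=v\cdot\sum_hc_h\,\mathbb E\big[\eta(g(Y))e^{w_h\cdot Y}\big]\,w_h+o(1).$$
The coefficients of the $w_h$ are bounded below by a positive constant. The $w_h$ are independent, so some coordinate vector $v$ gives $|\beta_N|\ge c_2A^{-k}$ for large $N$, with $c_2>0$ fixed. In particular, assumption 3 holds.

If $\Delta\ge\Delta^*$, this lower bound is a positive constant, and Lemma 3 shows that the map is not testable. If $\Delta<\Delta^*$, it is $\exp(-O(\log N/\log\log N))$. Apply Lemma 3, absorb its factor $c$ by enlarging $C$ by one, and let $\alpha'\downarrow\alpha$. ∎
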